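# Approximate k-Median on Distributed Streams in Fixed Dimension: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Liu and Wang showed that sites joined by a routing tree can deliver an $\varepsilon$-coreset of their $N$ stream points to the root, and hence a $(1+\varepsilon)$-approximate k-median clustering, while each site transmits polylog $N$ points. We give a short, self-contained proof for points in $\mathbb R^d$ with $d$ fixed, which is the setting of the coreset they use. Our proof uses a different, deterministic protocol. It counts points in grid cells, and moves points to a coarser grid when a grid is crowded or negligibly fine. One charging argument bounds the error of the whole computation, so no error budget is divided among levels or sites. Each site sends $O(k\varepsilon^{-d}\log N)$ weighted points without knowing $N$ or the shape of the tree. In every fixed dimension, this is at least as good as what the original argument gives in each of its three topology settings.

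## I. INTRODUCTION

Sensor networks and monitoring systems collect data at many sites but need answers at one. In the model of Zhang, Liu and Wang [16], each site observes a stream of points and reports to its parent in a routing tree once per *epoch*. The root must find $k$ centers that nearly minimize the sum of the distances from all points to their nearest centers.

Three requirements compete. 1) *Communication.* Messages must be much shorter than the streams. 2) *Latency.* Information flows only towards the root, so the sites cannot first agree on approximate centers. 3) *Clustering quality.* A point may be summarized many times on its way up, and the total error must stay small.

The main result of [16] is that all three can be met: the root obtains an $\varepsilon$-coreset of all the data, and every message has polylogarithmic size. A complete proof along their lines has four layers:

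1. a constant-factor clustering algorithm;
2. the coreset of [11], built around the resulting centers;
3. a binary hierarchy of coresets of coresets;
4. a schedule that shares $\varepsilon$ among the levels of the hierarchy and of the tree.

We replace these layers by two rules on counters and two short lemmas. Our contributions are the following.

- We give a deterministic summary of $n$ points in $\mathbb R^d$, of size $O(k\varepsilon^{-d}\log n)$ for fixed $d$. It remains an $\varepsilon$-coreset under any pattern of merges of disjoint data. Coordinates are arbitrary reals, and the proof uses no outside result.
- One protocol then covers the topology-oblivious, height-aware and path-aware settings of [16], for one epoch or for all epochs so far. The bounds printed in [16], $O(\frac k\varepsilon\log^{3.5}N)$ and $O(\frac{kh}\varepsilon\log N)$ for a tree of height $h$, are those of the case $d=1$ (Section III-C). In that case ours is $O(\frac k\varepsilon\log N)$.

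Section II discusses earlier work and the origin of our ingredients. Section III fixes the problem and the bounds to be met. Section IV contains the algorithm and the proof, and Section V concludes.

## II. RELATED WORK

### A. Distributed Clustering

The protocols of [16] repeatedly take coresets of coresets. Balcan, Ehrlich and Liang [2] avoid the resulting accumulation of error by sampling one global coreset, after the sites have exchanged the costs of local solutions. Cohen-Addad *et al.* [6] obtain nearly optimal total communication in the coordinator and blackboard models. These two works handle high dimension far better than we do, but their protocols are randomized and communicate in both directions.

### B. Approximate In-network Aggregation

Greenwald and Khanna [10] budget the error of quantile summaries over a routing tree. Agarwal *et al.* [1] study *mergeable* summaries, which need no such budget, and show that the frequent-items summary of Misra and Gries [13] is one.

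Our Rule A is the Misra–Gries decrement, except that the removed units are kept at the next coarser scale. Its analysis uses the counting idea behind the tail bounds of Berinde *et al.* [4]. Passing counts to a parent cell comes from hierarchical heavy hitters [8] and the q-digest [14].

### C. Clustering a Single Stream

Har-Peled and Mazumdar [11] maintain a coreset by the merge-and-reduce method of Bentley and Saxe [3], in space $O(k\varepsilon^{-d}\log^{2d+2}n)$. Recent small-space algorithms [7], [15] combine that method with online sampling.

### D. Coresets from Grids

The offline coreset of [11] snaps points to exponential grids around approximate centers. We borrow from it the ideas of bounding the error by the total movement and of ignoring polynomially small scales. Using a convergent series to cope with an unknown $N$ also appears in [11] and [16].

The closest constructions use fixed nested grids over a bounded integer domain, and both support deletions. Frahling and Sohler [9] use sampling to find the cells that are heavy relative to a guess of the optimal cost. Indyk and Price [12] apply sparse recovery to the scaled cell counts of a planar point set, and then convert the recovered vector back to points. Their Lemma 4.1 observes that few cells of each grid lie near the centers, and that the other cells are paid for by a geometric series. This is also the geometry behind our Lemma 4.2.

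To our knowledge, the new step is to cascade Misra–Gries counters through the grids, so that the counters themselves form a mergeable coreset. No approximate centers, guess of the optimum, sampling or recovery step is then needed.

## III. PRELIMINARIES AND BACKGROUND

### A. Problem Definition

Throughout, $k,d\ge1$ are integers, $0<\varepsilon\le1$, and logarithms are binary. Constants in $O(\cdot)$ depend only on $d$. Data sets are finite multisets in $\mathbb R^d$, and separate arrivals at the same location count as different points. For a set $C$ of $k$ centers, put

$$\operatorname{dist}(p,C)=\min_{c\in C}\|p-c\|_2,\qquad \operatorname{Cost}(P,C)=\sum_{p\in P}\operatorname{dist}(p,C).$$

For a weighted set, each term is multiplied by its weight.

**Definition 3.1: APPROXIMATE K-MEDIAN.** A set $C'$ of $k$ centers is a $(1+\varepsilon)$-approximate k-median of $P$ if $\operatorname{Cost}(P,C')\le(1+\varepsilon)\operatorname{Cost}(P,C)$ for every set $C$ of $k$ centers.

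The root must find such a set for the union $P$ of all streams, taken either over the latest epoch or over all epochs so far. We write $N=|P|$. As in [16], transmission is measured in weighted points.

### B. Local Summary Structure

**Definition 3.2: $\varepsilon$-CORESET.** A weighted set $\hat P\subset\mathbb R^d$ is an $\varepsilon$-coreset of $P$ if, for every set $C$ of $k$ centers,

$$|\operatorname{Cost}(\hat P,C)-\operatorname{Cost}(P,C)|\le\varepsilon\operatorname{Cost}(P,C).$$

We want a summary with a single operation, the merge. However it was assembled, it should be **compact** (Lemma 4.1) and yield an **$\varepsilon$-coreset** (Lemma 4.2).

### C. Topology Dependence

In [16] the dimension is not specified, and the coreset of [11] is quoted with size $O(\frac k\varepsilon\log N)$. The size proved in [11] is $O(k\varepsilon^{-d}\log N)$ for fixed $d$, so the quoted figure is the case $d=1$. The table gives the transmission per site under both readings. Here $\delta\le\varepsilon/2$ is the share of the error that the path-aware protocol allots to the site.

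| Setting | [16], with the quoted size | [16], with the size from [11] |
|---|---|---|
| Topology-oblivious | $O(\frac k\varepsilon\log^{3.5}N)$ | $O(k\varepsilon^{-d}\log^{2+3d/2}N)$ |
| Height-aware ($h$ known) | $O(\frac{kh}\varepsilon\log N)$ | $O(k(h/\varepsilon)^d\log N)$ |
| Path-aware (subtree heights known) | $O(\frac k\delta\log N)$ | $O(k\delta^{-d}\log N)$ |

Our bound $O(k\varepsilon^{-d}\log N)$ meets the last column for every fixed $d$, and thus the middle column for $d=1$. We do not claim a bound linear in $1/\varepsilon$ for $d\ge2$, and the argument of [16] does not give one. No such bound holds uniformly in $d$, since some high-dimensional sets of $\Theta(k/\varepsilon^2)$ points require coresets of size $\Omega(k/\varepsilon^2)$ [5].

## IV. ALGORITHM

### A. Topology-oblivious Algorithm

All sites use the parameters

$$r=\lceil 8\sqrt d/\varepsilon\rceil,\qquad m=2k(2r+1)^d=O(k\varepsilon^{-d}).$$

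#### 1) Local Summary at Each Node

A *scale* is a number $s=2^j$ with $j\in\mathbb Z$. A *cell of side $s$* is a cube $s(z+[0,1)^d)$ with $z\in\mathbb Z^d$. A *cell of side $0$* is a single point. Each cell lies in exactly one cell of each larger side.

**Definition 4.1: SUMMARY.** Assign each point $p$ of a nonempty data set $P$ to a cell that contains it. The *summary* is the list of occupied cells, each with the number of points assigned to it. The *side of $p$* is the side of its cell. The weighted set $\hat P$ consists of the centers of the occupied cells, weighted by their counts.

A new point starts as its own summary, in a cell of side $0$. Only cells and counts are stored. The assignment serves the analysis: when the algorithm moves one unit of count out of a cell, we regard any one point assigned to that cell as having moved.

#### 2) Merging Summaries

> **Algorithm 1** Merge
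>
> **Input:** summaries of two disjoint nonempty data sets, with $n$ points in total.
>
> Add the counts cell by cell. Then apply the following rules, in any order, until neither applies.
>
> **Rule A (crowded grid).** Suppose $m$ distinct occupied cells have the same side. If that side is positive, call it $s$. If it is $0$, choose a scale $s$ so small that these $m$ locations lie in different cells of side $s$. Move one point from each of the $m$ cells to the enclosing cell of side $2s$.
>
> **Rule B (negligible grid).** Let $T$ be the largest side of an occupied cell. If an occupied cell has side $s$ with $0<s<T/n^4$, move all its points to the enclosing cell of side $2s$.

Every point always lies in its cell, and its side never decreases.

**Lemma 4.1:** *Merge terminates, and its output has at most $m(4\log n+2)$ cells.*

*Proof.* A set of diameter less than $s$ meets at most $2^d<m$ cells of side $s$. So Rule A creates no side larger than twice the diameter of the data. Rule B does not increase the largest side. Thus the sides are bounded. Every move makes a zero side positive or doubles a positive side, so each point moves finitely often.

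At the end, all positive sides lie in $[T/n^4,T]$. Including $0$, at most $4\log n+2$ sides occur, and each has fewer than $m$ occupied cells. ∎

**Lemma 4.2:** *If a summary of $P$ is built from the one-point summaries by any sequence of merges, then $\hat P$ is an $\varepsilon$-coreset of $P$.*

*Proof.* Fix a set $C$ of $k$ centers. Let $s(p)$ be the final side of $p$, and put $L=\sum_{p\in P}s(p)$. All sides start at $0$. Hence $L=L_A+L_B$, where $L_A$ and $L_B$ are the total increases in side caused by the two rules over all merges.

*Rule A is paid for by points far from $C$.* Consider a step at scale $s$. The locations at distance less than $rs$ from a given center lie in at most $(2r+1)^d$ cells of side $s$, which makes at most $m/2$ cells for all of $C$. The $m$ moved points lie in different cells of side $s$, so at least $m/2$ of them satisfy $\operatorname{dist}(p,C)\ge rs$. Charge $4s$ to each of these. This covers the increase caused by the step, which is at most $2sm$.

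A point is charged at most once at each scale $s$, because its side is at most $s$ before the step and at least $2s$ ever after. Summing over scales,

$$L_A\le\sum_{p\in P}\ \sum_{s\le \operatorname{dist}(p,C)/r}4s\le\frac8r\operatorname{Cost}(P,C).\tag{1}$$

*Rule B is paid for by a point of largest side.* Consider a merge on $n$ points, and let $q$ be a point of largest side when that merge ends. Throughout the merge $T\le s(q)$, so Rule B only creates sides below $2s(q)/n^4$. During this merge it therefore adds at most $2s(q)/n^4$ to the side of each point, and at most $2s(q)/n^3$ in all. Charge this amount to $q$.

The merges that involve a given point have strictly increasing sizes $n\ge2$. Therefore

$$L_B\le\sum_{q\in P}s(q)\sum_{n\ge2}\frac2{n^3}\le\frac L2.\tag{2}$$

By (1) and (2), $L\le\frac{16}r\operatorname{Cost}(P,C)$. Each point $p$ is within $\frac{\sqrt d}2s(p)$ of the center of its cell. The triangle inequality now gives

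$$|\operatorname{Cost}(\hat P,C)-\operatorname{Cost}(P,C)|\le\frac{\sqrt d}2L\le\frac{8\sqrt d}r\operatorname{Cost}(P,C)\le\varepsilon\operatorname{Cost}(P,C).\qquad∎$$

#### 3) Computing the k-Median at the Root

> **Algorithm 2** One epoch at a site
>
> 1. Treat each stream point as a one-point summary.
> 2. Keep the first summary that arrives, whether from the stream or from a child. Merge each later one into it.
> 3. When the epoch has ended and all children have reported, send the result to the parent. A site that has received no data sends an empty report.

**Theorem 4.1:** *Let $k,d\ge1$ and $0<\varepsilon\le1$. Take any routing tree and any streams of points in $\mathbb R^d$ whose union $P$ has $N\ge2$ points. Under Algorithm 2, the summary at the root yields an $\varepsilon$-coreset $\hat P$ of $P$. Every other site sends one message of at most $m(4\log N+2)$ cells with their counts, which is $O(k\varepsilon^{-d}\log N)$ for fixed $d$. The only parameters the sites need are $k$, $d$ and $\varepsilon$.*

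*Proof.* Every summary is built by merges from at most $N$ one-point summaries, and the one at the root uses each point of $P$ exactly once. Apply Lemmas 4.1 and 4.2. ∎

To obtain the clustering, run the protocol with $\varepsilon/3$ in place of $\varepsilon$. As in [16], the root takes an optimal set $C'$ of $k$ centers for $\hat P$. For every set $C$ of $k$ centers,

$$\operatorname{Cost}(P,C')\le\frac{\operatorname{Cost}(\hat P,C')}{1-\varepsilon/3}\le\frac{\operatorname{Cost}(\hat P,C)}{1-\varepsilon/3}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\operatorname{Cost}(P,C)\le(1+\varepsilon)\operatorname{Cost}(P,C).$$

An $\alpha$-approximate solver at the root gives the factor $\alpha(1+\varepsilon)$ in the same way.

To cluster all epochs so far, the root merges each epoch's summary into a running summary. This is again a sequence of merges, so both lemmas apply unchanged.

#### 4) Overall Analysis

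*Transmission.* A cell is sent as its center and its count, and each side is sent once. A message is thus $O(k\varepsilon^{-d}\log N)$ weighted points and $O(\log N)$ further numbers.

*Storage.* Between merges a site keeps one summary. During a merge, $O(k\varepsilon^{-d}\log^2N)$ counters suffice if Rule B is given priority. To see this, put $\ell=4\log N+2$. Every occupied cell contains one of the at most $2m\ell$ input cells, so at most $2m\ell$ cells of any one side are occupied. Rule A is used only when at most $\ell$ sides occur, and it adds at most $m$ cells. Rule B never increases the number of occupied cells. So there are never more than $2m\ell^2+m$ of them.

### B. Height-aware and Path-aware Settings

Theorem 4.1 uses no information about the tree, so it holds in these two settings as well. Its bound meets the corresponding rows of the table in Section III-C, because $h\ge1$ and $\delta\le\varepsilon$. This completes the proof of the result of [16] in all three settings.

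*Remark.* Theorem 4.1 of [16] is phrased for a particular schedule of calls to a $\delta$-coreset routine. The schedule is designed so that the values of $\delta$ between any input point and the root sum to at most $\varepsilon$. We do not need that form, but it can be recovered. Lemmas 4.1 and 4.2 supply the routine, with integer weights read as multiplicities. If all such sums are at most $E\le1$, the final cost lies between $1-E$ and $e^E$ times the true cost. This follows by induction over the calls, since costs add under unions, $(1-a)(1-\delta)\ge1-a-\delta$, and $e^a(1+\delta)\le e^{a+\delta}$. Running each call at accuracy $\delta/2$ then gives an $\varepsilon$-coreset, as $e^{\varepsilon/2}\le1+\varepsilon$. The halving absorbs the products of errors that the additive rule in [16] omits.

## V. CONCLUSIONS

In fixed dimension, Misra–Gries counters cascaded through nested grids form a k-median coreset of size $O(k\varepsilon^{-d}\log N)$ that can be merged in any pattern. Errors do not compound, because every input point stays inside its cell and each coarsening is charged to the input points themselves. For this reason the topology plays no part in the proof. The method treats insertions only, and its size is exponential in $d$, as is that of the coreset it replaces. It would be interesting to find an equally short argument in high dimension.
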